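\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\scrM}{\mathscr M}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\md}{\,\mathrm d}
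\newcommand{\bc}{\mathfrak{bc}}
\newcommand{\vol}[1]{\|#1\|_{\mathrm{vol}}}

\title{Sensitivity of bicausal distributionally robust optimization\\ around a general martingale model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the first-order sensitivity of bicausal distributionally robust optimization under a martingale constraint in continuous time. Jiang and Ob\l\'oj solved this problem for the Wiener measure and the quadratic cost, and left the general case open. We allow any exponent $p>1$ and any continuous $L^p$ martingale with absolutely continuous quadratic variation as the reference model. Ellipticity, the Markov property and martingale representation are not assumed. The payoff needs only one derivative, almost surely, so Asian, lookback and variance options are covered. For a pathwise payoff, the sensitivity is determined by a norm of the volatility of the projected Malliavin derivative. When the cost integrates a power $r>2$ of the volatility over time, the formula holds for every Lipschitz payoff in conditionally Gaussian models, and we show that this fails at $r=2$. For smooth payoffs we also determine when the discrete-time sensitivities converge to the continuous-time one.
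\medskip

\noindent{\em Keywords}: model risk, volatility uncertainty, bicausal optimal transport, sensitivity analysis, dual predictable projection.
\end{abstract}

\section{Introduction}
The price of a path-dependent claim is an expectation under a martingale measure, and this measure is never known exactly. Classical Greeks quantify the resulting error within a parametric family. Distributionally robust optimization (DRO) instead lets an adversary choose any martingale model, at a cost which grows with its distance from a reference model $\mu$. We study
\begin{equation}\label{eq-V}
V(\delta)=\sup_{\nu\in\scrM}\bigl\{E_\nu[f(X)]-L_\delta\bigl(d_\bc(\mu,\nu)^{1/p}\bigr)\bigr\},\qquad V(0)=E_\mu[f(X)].
\end{equation}
Here $\scrM$ consists of the laws of continuous $L^p$ martingales with absolutely continuous quadratic variation, $d_\bc$ is a bicausal transport cost, and $L_\delta=\delta L(\cdot/\delta)$ is a penalty. The choice $L=+\infty\1_{(1,\infty)}$ gives the worst case over a ball of radius $\delta$. The \emph{sensitivity} $\Upsilon$ is the right derivative of $V$ at zero.

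\citet{JO} computed such sensitivities in four settings. In three of them, namely discrete time with or without the martingale constraint and continuous time with drift uncertainty, the reference law and the exponent are general. The fourth is \eqref{eq-V}. Their Theorem~4.17 treats it when $\mu$ is the Wiener measure, $p=2$, the cost is $[X-Y]_T$, and $f=U(\int_0^T\la h,\md X\ra)$ has two Malliavin derivatives. Its proof uses the Clark--Ocone formula and forward integrals, and other reference laws and exponents are left open in their Section~4.2.

We remove both restrictions. For $p>1$ and $r\ge2$ we use the cost
\begin{equation}\label{eq-cost}
c(X,Y)=\biggl(\int_0^T\sum_{i=1}^d\Bigl(\frac{\md[X^i-Y^i]_t}{\md t}\Bigr)^{r/2}\md t\biggr)^{p/r}.
\end{equation}
This family contains the two natural extensions of $[X-Y]_T$. For $r=2$ it is the cost $[X-Y]_T^{p/2}$ of \citet{BBBE}. For $r=p$ it is, up to a constant, the formal parabolic limit of the discrete costs in \citet{JO}.

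The derivative $Df(X)$ of a pathwise payoff is a random measure on $(0,T]$. Put
\[
G_t=E_\mu\bigl[Df(X)\bigl((t,T]\bigr)\bigm|\cF_t\bigr].
\]
This is the optional projection of the pathwise Malliavin derivative, whose $L^q$ norm, $q=p/(p-1)$, gives the drift sensitivity in \citet[Theorem~4.11]{JO}. It is a semimartingale, so it has a volatility $\sigma^G$, defined through the absolutely continuous part of its quadratic variation. For $r=p$, Theorem~\ref{thm-main} states that
\begin{equation}\label{eq-intro}
\Upsilon=L^*\biggl(E_\mu\biggl[\int_0^T\sum_{i=1}^d(\sigma^{G,i}_t)^q\md t\biggr]^{1/q}\biggr),
\end{equation}
where $L^*$ is the convex conjugate of $L$ and $\mu$ is any element of $\scrM$. For $r\ne p$ the $L^q$ norm is replaced by a dual norm. No second derivative of $f$ enters. Theorem~\ref{thm-ito} gives the corresponding formula for payoffs built from It\^o integrals and quadratic variations, when $\mu$ has moments of all orders.

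Several features of the general problem are not visible for smooth payoffs of Brownian motion. For $r>2$ the formula applies to \emph{every} Lipschitz payoff in a class of models that includes the usual stochastic volatility models (Corollary~\ref{cor-lip}). For $r=2$ it can fail even for a convex Lipschitz payoff under the Wiener measure (Proposition~\ref{prop-sharp}). It does hold for lookback options, whose sensitivity in a Brownian filtration depends on the model only through one barrier probability (Example~\ref{ex-look}). Finally, the discrete-time sensitivities may converge to a value strictly larger than $\Upsilon$, and Theorem~\ref{thm-limit} identifies the gap.

The proof has two main ingredients. An integration by parts based on dual predictable projections takes the place of Malliavin calculus and works in any filtration. The second ingredient concerns bicausality. The worst perturbation need not be an integral against $X$, and the perturbed process may lose the information carried by $X$. We restore it by writing $X_t$ into the low-order digits of the instantaneous variance. Encoding a path in low-order digits is an idea from discrete time, where the digits of the state are used; see \citet[Lemma~3.1]{BW} and \citet[Proposition~2.4]{JO}.

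Sensitivities for static Wasserstein DRO are due to \citet{BDOW}, with general penalties in \citet{NS}. For adapted distances in discrete time, we refer to \citet{BW} for control and stopping, to \citet{ST} and \citet{Sa} for martingale and marginal constraints, to \citet{Sb} for higher orders, and to \citet{ABGHP} for Gaussian ambiguity. In continuous time, \citet{BNP} perturb the coefficients of an It\^o process driven by a fixed Brownian motion. They assume $p>3$, an invertible volatility and twice differentiable data. They also optimize over trading strategies, which we do not. To our knowledge, Theorem~4.17 of \citet{JO} has remained the most general result on \eqref{eq-V}.

Section~\ref{sec-pre} fixes the setting and Section~\ref{sec-tools} develops the stochastic calculus we need. Section~\ref{sec-main} contains the results, examples and a lemma common to the proofs. The two sensitivity theorems are proved in Section~\ref{sec-proofs}, and the remaining statements in Section~\ref{sec-aux}.

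\section{Preliminaries}\label{sec-pre}
\subsection{Notations}
Fix $d\ge1$, $T>0$, $p\in(1,\infty)$ and $r\in[2,\infty)$, and let $q$ and $r'$ be the exponents conjugate to $p$ and $r$. The space $\cX=C_0([0,T];\R^d)$ of continuous paths starting at zero carries the uniform norm $\|\cdot\|$. Its dual consists of the $\R^d$-valued measures $\Lambda$ on $(0,T]$, with total variation $|\Lambda|$ and pairing $\la\Lambda,\eta\ra$. Gateaux derivatives are required to be bounded and linear. Filtrations satisfy the usual conditions, and $C$ denotes a constant which may change between lines.

For vector semimartingales we write $[S,S']=\sum_i[S^i,S'^i]$ and $[S]=[S,S]$. Brackets start at zero, and $S^c$ is the continuous local martingale part of $S$. Take the Lebesgue decomposition of $\md\Prob\md[S^{c,i}]$ with respect to $\md\Prob\md t$ on the predictable $\sigma$-field. It yields a predictable process $\sigma^{S,i}\ge0$ and a predictable set $\Gamma_i\subseteq\{\sigma^{S,i}>0\}$ such that
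\begin{equation}\label{eq-leb}
\1_{\Gamma_i}\md[S^{c,i}]_t=(\sigma_t^{S,i})^2\md t
\end{equation}
is, almost surely, the absolutely continuous part of $\md[S^i]$. We call $\sigma^S=(\sigma^{S,i})_i$ the \emph{volatility} of $S$.

A \emph{regular martingale} is a continuous martingale $M$ with $M_0=0$, absolutely continuous $[M]$ and $E[[M]_T^{p/2}]<\infty$. The set of their laws on $\cX$ is $\scrM$. We put
\[
\|m\|_{p,r}=E\biggl[\Bigl(\int_0^T\sum_i|m^i_t|^r\md t\Bigr)^{p/r}\biggr]^{1/p},\qquad \vol{M}=\|\sigma^M\|_{p,r}.
\]
Since $r\ge2$, the H\"older and Burkholder--Davis--Gundy (BDG) inequalities give
\begin{equation}\label{eq-bdg}
E[\|M\|^p]+E\bigl[[M]_T^{p/2}\bigr]\le C\vol{M}^p.
\end{equation}
From now on $\mu\in\scrM$ is arbitrary, $X$ is the canonical process, and $(\cF_t)$ is the usual augmentation of its filtration under $\mu$.

\subsection{Bicausal couplings}
\begin{defn}
An \emph{extension} is a filtered probability space $(\Omega,(\cG_t),\Prob)$ carrying an adapted process $X$ with law $\mu$ such that, for all $t$ and all $\xi\in L^1(\mu)$,
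\begin{equation}\label{eq-imm}
E[\xi(X)\mid\cG_t]=E_\mu[\xi\mid\cF_t](X).
\end{equation}
A \emph{perturbation} is an $\R^d$-valued regular martingale $M$ on an extension with $\vol{M}<\infty$.
\end{defn}

We regard $(\cF_t)$ as a subfiltration of $(\cG_t)$. Condition \eqref{eq-imm} says that $(\cF_t)$-martingales are $(\cG_t)$-martingales, or equivalently that $\cG_t$ and $\cF_T$ are independent given $\cF_t$. A coupling of $\mu$ and $\nu$ is \emph{causal} if $\cX\times\cX$, with the filtration of the coordinates $(X,Y)$, is an extension. This is equivalent to the definition through kernels used by \citet{JO}; see \citet[Remark~2.3]{ABZ}. It is \emph{bicausal} if the same holds with the two coordinates interchanged.

We let $d_\bc(\mu,\nu)$ be the infimum of the expected cost \eqref{eq-cost} over bicausal couplings. If $\nu\in\scrM$, both coordinates of such a coupling are martingales in the joint filtration. Calling a perturbation $M$ \emph{bicausal} when the law of $(X,X+M)$ is bicausal, we therefore have
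\begin{equation}\label{eq-dist}
d_\bc(\mu,\nu)^{1/p}=\inf\{\vol{M}: M\text{ a bicausal perturbation},\ X+M\sim\nu\}.
\end{equation}
The next result shows that bicausal perturbations are dense. It is proved in Section~\ref{sec-aux}.

\begin{prop}\label{prop-code}
Let $M$ be a perturbation and $\varepsilon>0$. After adjoining an independent Brownian motion to its extension, there is a bicausal perturbation $M^\varepsilon$ with $\vol{M^\varepsilon-M}\le\varepsilon$.
\end{prop}

\section{Tools from the general theory of processes}\label{sec-tools}
\subsection{Integration by parts}
Let $\Lambda$ be an $\cF_T$-measurable random vector measure on $(0,T]$ with $|\Lambda|\in L^s(\mu)$, where $1<s<\infty$. Let $A$ be the dual predictable projection of $t\mapsto\Lambda((0,t])$, and let $N_t=E_\mu[A_T\mid\cF_t]$. Then
\begin{equation}\label{eq-hat}
\widehat\Lambda_t:=N_t-A_t=E_\mu\bigl[\Lambda((t,T])\bigm|\cF_t\bigr]
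\end{equation}
is a c\`adl\`ag semimartingale with $\widehat\Lambda_T=0$. Passing from a raw increasing process to its dual predictable or optional projection multiplies the $L^s$ norm of the terminal value by at most $s$ \citep[Chapter~VI]{DM}. Together with the Doob and BDG inequalities, this gives
\begin{equation}\label{eq-dual}
\Bigl\|\int_0^T|\mathrm dA_t|+[N]_T^{1/2}+\|\widehat\Lambda\|\Bigr\|_{L^s}\le C\bigl\||\Lambda|\bigr\|_{L^s}.
\end{equation}
The use of dual projections to represent linear functionals of processes is classical. We need the following form, valid on every extension.

\begin{prop}\label{prop-ibp}
Let $S=S^c+S^a$ be a continuous semimartingale on an extension, with $S^c_0=S^a_0=0$ and $[S^c]_T^{1/2}+\int_0^T|\mathrm dS^a_t|\in L^{s/(s-1)}$. Then
\[
E[\la\Lambda,S\ra]=E\Bigl[[\widehat\Lambda,S]_T+\int_0^T\la\widehat\Lambda_t,\mathrm dS^a_t\ra\Bigr].
\]
\end{prop}
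\begin{proof}
By \eqref{eq-imm}, $E[\Lambda((t,u])-(A_u-A_t)\mid\cG_t]=0$ for $t<u$. Left-point Riemann sums and dominated convergence thus give $E[\la\Lambda,S\ra]=E[\int_0^T\la S,\mathrm dA\ra]$. The product rule reads
\[
0=\la\widehat\Lambda_T,S_T\ra=\int_0^T\la S,\mathrm dN\ra+\int_0^T\la\widehat\Lambda_-,\mathrm dS^c\ra-\int_0^T\la S,\mathrm dA\ra+\int_0^T\la\widehat\Lambda,\mathrm dS^a\ra+[\widehat\Lambda,S]_T.
\]
The first two integrals are $(\cG_t)$-local martingales. The square roots of their brackets are integrable by \eqref{eq-dual} and H\"older's inequality, so they have mean zero.
\end{proof}

\subsection{A dual norm}
For an $\R^d$-valued $(\cF_t)$-semimartingale $G$ with $[G^c]_T^{1/2}\in L^q(\mu)$, define
\begin{equation}\label{eq-rho}
\rho(G)=\sup\Bigl\{E_\mu\Bigl[\int_0^T\la\sigma^G_t,m_t\ra\md t\Bigr]: m\text{ is }(\cF_t)\text{-predictable},\ \|m\|_{p,r}\le1\Bigr\}.
\end{equation}
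H\"older's inequality gives $\rho(G)\le\|\sigma^G\|_{q,r'}$, which is finite because $r'\le2$. For $r=p$ we may take $m^i$ proportional to $(\sigma^{G,i})^{q-1}$, so that $\rho(G)=\|\sigma^G\|_{q,q}$.

\begin{prop}\label{prop-norm}
The supremum of $E[[G,M]_T]$ over all perturbations with $\vol{M}\le1$ equals $\rho(G)$. It suffices to use $(\cF_t)$-martingales $M$.
\end{prop}
\begin{proof}
Let $\vol{M}\le1$ and $m_t=E[\sigma^M_t\mid\cF_T]$. As $\mathrm d[M]\ll\mathrm dt$, the Kunita--Watanabe inequality shows that the singular part of $\mathrm d[G]$ does not contribute to $[G,M]$, and that
\[
E[[G,M]_T]\le E\Bigl[\int_0^T\la\sigma^G_t,\sigma^M_t\ra\md t\Bigr]=E\Bigl[\int_0^T\la\sigma^G_t,m_t\ra\md t\Bigr].
\]
By conditional independence, $m_t=E[\sigma_t^M\mid\cF_t]$. Hence $m$ agrees $\md\Prob\md t$-a.e.\ with the $(\cF_t)$-predictable projection of $\sigma^M$. Jensen's inequality, applied conditionally on $\cF_T$ to the norm of $L^r([0,T];\R^d)$, gives $\|m\|_{p,r}\le1$. This proves the upper bound.

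Conversely, given $m$ as in \eqref{eq-rho}, take the sets $\Gamma_i$ of \eqref{eq-leb} for $G$ and put
\begin{equation}\label{eq-dir}
M^i=\int_0^\cdot\1_{\Gamma_i}\frac{m^i_t}{\sigma_t^{G,i}}\md G^{c,i}_t.
\end{equation}
Then $M$ is regular, $\vol{M}\le1$, and $[G,M]_T=\int_0^T\la\sigma^G_t,m_t\ra\md t$.
\end{proof}

\subsection{The maximum of a martingale}
We often consider a sequence of perturbations $M^n$, each on its own extension. Convergence to zero in probability then refers to the respective measures, under all of which $X$ has law $\mu$. For a real path $x$ write $x^*=\max_{t\le T}x_t$. The following statement is proved in Section~\ref{sec-aux}.

\begin{prop}\label{prop-max}
Let $a\in\R^d$ and $S=\la a,X\ra$, and assume $S_T<S^*$ $\mu$-a.s. Then $S_\tau<S^*$ a.s.\ for every stopping time $\tau\le T$, and $S$ has a.s.\ a unique maximizer $\theta\in(0,T)$. If $\vol{M^n}\le1$ and $\delta_n\downarrow0$, then
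\[
\frac{\la a,X+\delta_nM^n\ra^*-S^*}{\delta_n}-\la a,M^n_\theta\ra\longrightarrow0\quad\text{in probability}.
\]
\end{prop}

\section{Sensitivity of bicausal DRO}\label{sec-main}
Our condition on the penalty is weaker than Assumption~4.1 of \citet{JO}. In particular it admits $L(u)=u^p$.

\begin{asmp}\label{asmp-L}
The function $L:[0,\infty]\to[0,\infty]$ is non-decreasing, with $L(0)=0$ and $\liminf_{u\to\infty}L(u)/u^p>0$.
\end{asmp}
We write $L^*(v)=\sup_{0\le u<\infty}\{uv-L(u)\}$. For the \emph{ball penalty} $L=+\infty\1_{(1,\infty]}$ we have $L^*(v)=v$ for $v\ge0$.

\subsection{Pathwise payoffs}
\begin{asmp}\label{asmp-f}
The payoff $f:\cX\to\R$ satisfies
\begin{equation}\label{eq-lip}
|f(x)-f(y)|\le C(1+\|x\|+\|y\|)^{p-1}\|x-y\|,\qquad x,y\in\cX,
\end{equation}
and one of the following conditions holds.
\begin{enumerate}[(i)]
\item $f$ is Fr\'echet differentiable at $\mu$-a.e.\ path.
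\item $r>2$ and $f$ is Gateaux differentiable at $\mu$-a.e.\ path.
\item $f(x)=\Phi(x,\la a_1,x\ra^*,\dots,\la a_l,x\ra^*)$ with $a_j\in\R^d$ and $\Phi:\cX\times\R^l\to\R$ continuous. For $\mu$-a.e.\ $x$, the function $\Phi$ is Fr\'echet differentiable at this argument, and $\la a_j,x_T\ra<\la a_j,x\ra^*$ for every $j$.
\end{enumerate}
\end{asmp}

\begin{thm}\label{thm-main}
Let $p>1$, $r\ge2$ and $\mu\in\scrM$, and let Assumptions~\ref{asmp-L} and~\ref{asmp-f} hold. Then $f$ has a Gateaux derivative $\Lambda=Df(X)$ $\mu$-a.s. With $G=\widehat\Lambda$ as in \eqref{eq-hat},
\begin{equation}\label{eq-exp}
V(\delta)=V(0)+\Upsilon\delta+o(\delta),\qquad\Upsilon=L^*(\rho(G)).
\end{equation}
For $r=p$, the sensitivity is given by \eqref{eq-intro}.
\end{thm}

\begin{rmk}
For $p=r=2$, the number $\rho(G)^2$ is the expected mass of the absolutely continuous part of $\mathrm d[G]$. By \eqref{eq-dir}, the worst direction is proportional to $(\int\1_{\Gamma_i}\md G^{c,i})_i$. In a stochastic volatility model $G$ is in general driven also by the noise of the volatility, so this direction is not an integral against $X$.
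\end{rmk}

For many models, differentiability need not be checked at all. A Borel subset of $\cX$ is \emph{Gaussian null} if it is null for every non-degenerate Gaussian measure, centred or not. A locally Lipschitz real function on a separable Banach space is Gateaux differentiable outside such a set \citep{Ph}. Case (ii) of Theorem~\ref{thm-main} therefore gives the following.

\begin{cor}\label{cor-lip}
Let $r>2$, let Assumption~\ref{asmp-L} hold, and suppose that $\mu\in\scrM$ vanishes on Gaussian null sets. Then \eqref{eq-exp} holds for every $f$ satisfying \eqref{eq-lip}.
\end{cor}

\begin{exam}
Let $B,W$ be independent Brownian motions and $|\varrho|<1$. Let $v>0$ be continuous and adapted to $B$, and put $\md Z=v(\varrho\md B+\sqrt{1-\varrho^2}\md W)$. Given $B$, the process $Z$ is Gaussian with full support. So the corollary applies to $X=Z$ whenever its law is in $\scrM$.

The conclusion also holds for $X=e^{Z'}-1$ with $Z'=Z-\frac12[Z]$, again if its law is in $\scrM$. Indeed, $Z'$ is conditionally Gaussian with full support, so $z\mapsto f(e^z-1)$ is a.s.\ Gateaux differentiable at $Z'$. Since $\exp(Z'+\varepsilon e^{-Z'}\eta)-1=X+\varepsilon\eta+O(\varepsilon^2)$, the payoff $f$ is a.s.\ Gateaux differentiable at $X$. Subject to the moment condition, this covers the Black--Scholes model, the Heston model with positive variance and the rough Bergomi model.
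\end{exam}

In the next two examples $d=1$, $p=r=2$ and $L$ is the ball penalty. We suppose that $\cF_0$ is trivial and that every $(\cF_t)$-martingale has absolutely continuous quadratic variation. This holds when $(\cF_t)$ is generated by a Brownian motion of any dimension.

\begin{exam}
For $f=(X_T-\kappa)^+$ with $\mu(X_T=\kappa)=0$, we get $\Upsilon^2=\pi(1-\pi)$ with $\pi=\mu(X_T>\kappa)$. This is the one-period formula of \citet{BDOW}. For the Asian call $f=(\bar X-\kappa)^+$, where $\bar X=T^{-1}\int_0^TX_t\md t$ and $\mu(\bar X=\kappa)=0$, we have $G_t=(1-t/T)\Pi_t$ with $\Pi_t=\mu(\bar X>\kappa\mid\cF_t)$. Hence
\[
\Upsilon^2=E_\mu\Bigl[\int_0^T(1-t/T)^2\md[\Pi]_t\Bigr].
\]
\end{exam}

\begin{exam}\label{ex-look}
Let $f=(X^*-\kappa)^+$ with $\kappa\ge0$, and suppose $X_T<X^*$ a.s. We show that
\[
\Upsilon=\sqrt{\pi(2-\pi)},\qquad\pi=\mu(X^*>\kappa).
\]
Proposition~\ref{prop-max}, applied to the hitting time of $\kappa$, gives $\mu(X^*=\kappa)=0$. So case (iii) applies, and $\Lambda$ is a unit mass at $\theta$ on $\{X^*>\kappa\}$ and zero otherwise. Since $\theta$ a.s.\ differs from every stopping time, $A$ is continuous, and hence so is $G$. Proposition~\ref{prop-ibp} with $S=G-G_0$ and $G_0=\pi$ yields
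\[
E[[G]_T]=E[\la\Lambda,G\ra]-\pi^2+E\Bigl[\int_0^TG\md A\Bigr]=2E[G_\theta\1_{\{X^*>\kappa\}}]-\pi^2.
\]
For any stopping time $\tau$, we have $\theta>\tau$ a.s.\ on $\{X_\tau=\max_{t\le\tau}X_t>\kappa\}$, so $G_\tau=1$ there. By the optional section theorem, $G_\theta=1$ on $\{X^*>\kappa\}$, which proves the claim. For $\kappa=0$ we find $\Upsilon=1$ in every such model. This is consistent with the exponential law of $A_T$ due to \citet{Az}, and with the sharp inequality $E[M^*]\le\|M_T\|_{L^2}$ of \citet{DS}.
\end{exam}

\subsection{Payoffs involving stochastic integrals}
We now take $f(X)=F(H,K)$, where $F$ is a functional of the paths of
\[
H=\sum_i\int_0^\cdot h^i(t,X)\md X^i_t,\qquad K=\sum_{i,j}\int_0^\cdot k^{ij}(t,X)\md[X^i,X^j]_t.
\]
The coefficients $h^i$ and $k^{ij}=k^{ji}$ are vector-valued, so $X$ itself may be a component of $H$. The payoff is defined almost surely under each $\nu\in\scrM$.

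\begin{asmp}\label{asmp-ito}
The variable $[X]_T$ has moments of all orders under $\mu$, and the following conditions hold.
\begin{enumerate}[(i)]
\item Each $g\in\{h^i,k^{ij}\}$ is bounded and Borel, and $g(t,x)=g(t,x_{\cdot\wedge t})$. It is Lipschitz in $x$ uniformly in $t$, and Fr\'echet differentiable in $x$ at $\md t\otimes\mu$-a.e.\ $(t,x)$.
\item $F$ is Lipschitz on balls, with a constant growing at most polynomially in the radius, and $|F(y,z)|\le C(1+\|y\|^p+\|z\|^{p/2})$.
\item $F$ is $\mu$-a.s.\ Fr\'echet differentiable at $(H,K)$. If $r>2$, Gateaux differentiability suffices.
\end{enumerate}
\end{asmp}

Let $\Lambda=DF(H,K)$ and write $\widehat\Lambda=(P,Q)$, with $P$ corresponding to $H$ and $Q$ to $K$. Let $[P,X^i]$ be the vector of brackets of $X^i$ with the components of $P$. We define a random measure $\Theta$ by setting, for $\eta\in\cX$,
\begin{equation}\label{eq-theta}
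\la\Theta,\eta\ra=\sum_i\int_0^T\la Dh^i(t,X)\eta,\mathrm d[P,X^i]_t\ra+\sum_{i,j}\int_0^T\la Q_t,Dk^{ij}(t,X)\eta\ra\md[X^i,X^j]_t.
\end{equation}

\begin{thm}\label{thm-ito}
Let $p>1$, $r\ge2$ and $\mu\in\scrM$, and let Assumptions~\ref{asmp-L} and~\ref{asmp-ito} hold. Then \eqref{eq-exp} holds with
\begin{equation}\label{eq-G}
G^i=\int_0^\cdot\la h^i(t,X),\mathrm dP_t\ra+2\sum_j\int_0^\cdot\la Q_{t-},k^{ij}(t,X)\ra\md X^j_t+\widehat\Theta^i.
\end{equation}
\end{thm}

\begin{exam}
Let $\mu$ be the Wiener measure, $p=r=2$, and $f=U(\int_0^T\la b(t,X_t),\mathrm dX_t\ra)$. Theorem~4.17 of \citet{JO} is stated under abstract conditions on the integrand, which are verified there for this class with $b\in C_b^{1,2}$ and $U''$ bounded. By Rademacher's theorem, Theorem~\ref{thm-ito} needs only that $b$ is bounded and Lipschitz in space, and that $U$ is $C^1$ with $U'$ of linear growth. For $d=1$ and $U(y)=y^2/2$, we have $P=H$ on $[0,T)$, and so
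\[
G_t=\int_0^tb(s,X_s)^2\md X_s+E_\mu\Bigl[\int_t^T(b\,\partial_xb)(s,X_s)\md s\Bigm|\cF_t\Bigr],\qquad t<T.
\]
For smooth $b$, the integrand of $G^c$ is $b(t,X_t)^2+E_\mu[\int_t^T\partial_x(b\,\partial_xb)(s,X_s)\md s\mid\cF_t]$. This recovers their formula for the log contract.
\end{exam}

\begin{exam}
Let $d=1$, $p=r=2$, and let $\mu\in\scrM$ have moments of all orders. For the variance call $f=([X]_T-\kappa)^+$ with $\mu([X]_T=\kappa)=0$, only the middle term of \eqref{eq-G} is present. Thus
\[
\rho(G)^2=4E_\mu\Bigl[\int_0^T\mu([X]_T>\kappa\mid\cF_t)^2\md[X]_t\Bigr].
\]
\end{exam}

\subsection{Further results and limitations}
The propositions and the theorem in this subsection are proved in Section~\ref{sec-aux}.

\subsubsection*{Additive perturbations}
\citet{ABGHP} ask to what extent transport-based and coefficient-based ambiguity agree in continuous time. For problem \eqref{eq-V}, bicausal ambiguity agrees exactly with additive martingale perturbations, provided these may use additional noise. By Proposition~\ref{prop-norm}, such noise is not needed for the first-order term in \eqref{eq-exp}.

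\begin{prop}\label{prop-strong}
Under Assumption~\ref{asmp-L} and \eqref{eq-lip}, for every $\delta>0$,
\[
V(\delta)=\sup\bigl\{E[f(X+M)]-L_\delta(\vol{M}):M\text{ a perturbation}\bigr\}.
\]
\end{prop}

\subsubsection*{The critical exponent $r=2$}
Let $B$ be a Brownian motion independent of $X$ and put $\beta^\varepsilon=\varepsilon^{-1/2}B_{\cdot\wedge\varepsilon}$. This burst of volatility has terminal variance one and norm $\varepsilon^{1/r-1/2}$. For $r<2$ its cost would vanish as $\varepsilon\to0$, which is why we exclude that range. At $r=2$ it can change the first-order term, so the condition $r>2$ cannot be dropped from Assumption~\ref{asmp-f}(ii) or Corollary~\ref{cor-lip}.

\begin{prop}\label{prop-sharp}
Let $d=1$, $r=2$ and $p>1$. Let $\mu$ be the Wiener measure and $L$ the ball penalty. The payoff $f(x)=\max_{t\le T}(x_t-t^{1/3})$ is convex, Lipschitz and $\mu$-a.s.\ Gateaux differentiable. However, with $G$ as in Theorem~\ref{thm-main},
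\[
\liminf_{\delta\downarrow0}\frac{V(\delta)-V(0)}{\delta}>\rho(G).
\]
\end{prop}

\subsubsection*{The limit of the discrete-time sensitivities}
Let $p=r=2$ and $t_k=kT2^{-n}$. Write $\cF^n_k=\sigma(X_{t_1},\dots,X_{t_k})$, and let $f^n$ be $f$ evaluated at the linear interpolation of $(X_{t_k})_k$. By \citet[Theorem~4.6]{JO}, the discrete martingale problem for the sampled model has sensitivity $L^*(\rho_n)$, where
\[
\rho_n^2=\sum_{k=1}^{2^n}E_\mu\Bigl[\bigl|E_\mu[\mathbb D_kf^n\mid\cF^n_k]-E_\mu[\mathbb D_kf^n\mid\cF^n_{k-1}]\bigr|^2\Bigr],\qquad\mathbb D_k=\sum_{j\ge k}\partial_j.
\]
Their Remark~4.15 takes the limit formally under the Wiener measure.

\begin{thm}\label{thm-limit}
Let $p=r=2$, and let $f$ be continuously Fr\'echet differentiable and satisfy \eqref{eq-lip}. Suppose that $\cF_0$ is trivial and $\cF_t=\cF_{t-}$ for each fixed $t\in(0,T]$. Let $G=N-A$ be the decomposition \eqref{eq-hat} for $\Lambda=Df(X)$. Then
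\[
\lim_{n\to\infty}\rho_n^2=E_\mu[[N]_T]\ge\rho(G)^2,
\]
with equality if and only if $[N]$ is a.s.\ absolutely continuous.
\end{thm}

The inequality can be strict. Let $X=W_{\cdot\wedge\tau}$, where $W$ is a Brownian motion and $\tau$ an independent exponential time, and let $f=\sin X_T$. Then $N_t=E_\mu[\cos X_T\mid\cF_t]$ jumps at $\tau$. A discrete adversary can exploit this jump, while a continuous martingale is orthogonal to it.

\subsubsection*{Causal and bicausal costs}
In discrete time the causal and bicausal penalizations are interchangeable \citep[Remark~4.5]{JO}. This fails here. Let $T=2$, with $\md X=\md W$ on $[0,1]$ and $\md X=(1+\1_{\{W_1>0\}})\md W$ on $(1,2]$. Put $Y_t=X_t-\int_0^{t\wedge1}s^{-1}X_s\md s$. On $[0,1]$, the process $Y$ is a Brownian motion independent of $W_1$ \citep{JY}. Its law $\nu$ thus belongs to $\scrM$. We have $\nu\ne\mu$, because the later volatility of $Y$ is independent of $Y_1$. Yet $Y$ is adapted to $X$ and $[X-Y]=0$, so the causal cost from $\mu$ to $\nu$ is zero. For a smooth payoff with $E_\nu[f]>E_\mu[f]$, the causal version of $V(\delta)$ does not even converge to $V(0)$.

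\subsection{A common scheme for the proofs}
Both sensitivity theorems reduce to a remainder estimate. The treatment of the penalty below is a variant of the arguments in \citet{NS} and \citet[Section~4.4]{JO}.

\begin{lem}\label{lem-scheme}
Let Assumption~\ref{asmp-L} hold, let $f$ be integrable under each $\nu\in\scrM$, and let $G$ be an $(\cF_t)$-semimartingale with $[G^c]_T^{1/2}\in L^q(\mu)$. Put
\[
\cR(M)=E[f(X+M)-f(X)]-E[[G,M]_T].
\]
Suppose that, uniformly over bicausal perturbations,
\begin{equation}\label{eq-rem}
|\cR(M)|\le C(1+\vol{M}^p),\qquad\text{and}\qquad\cR(M)=o(\vol{M})\quad\text{as }\vol{M}\to0.
\end{equation}
Then \eqref{eq-exp} holds.
\end{lem}
\begin{proof}
Write $\rho=\rho(G)$ and fix $\eta\in(0,1)$. By \eqref{eq-rem}, there is $C_\eta$ with $|\cR(M)|\le\eta\vol{M}+C_\eta\vol{M}^p$. Proposition~\ref{prop-norm} and \eqref{eq-dist} then give
\[
E_\nu[f]-E_\mu[f]\le(\rho+\eta)s+C_\eta s^p\qquad\text{whenever }s=d_\bc(\mu,\nu)^{1/p}<\infty.
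\]
Substituting $s=u\delta$, we obtain
\[
\frac{V(\delta)-V(0)}{\delta}\le\sup_{u\ge0}\bigl\{(\rho+\eta)u+C_\eta\delta^{p-1}u^p-L(u)\bigr\}.
\]
Choose $c,u_1>0$, independent of $\eta$, such that $L(u)\ge2cu^p$ and $cu^p\ge(\rho+1)u$ for $u\ge u_1$. Once $C_\eta\delta^{p-1}\le c$, the expression in braces is non-positive for $u\ge u_1$. The supremum is then at most $L^*(\rho)+\eta u_1+C_\eta\delta^{p-1}u_1^p$. Letting $\delta\to0$ and then $\eta\to0$ proves the upper bound.

For the lower bound, fix $u>0$ with $L(u)<\infty$. By Proposition~\ref{prop-norm}, there is $M$ with $\vol{M}<1$ and $E[[G,M]_T]\ge\rho-\eta$. Proposition~\ref{prop-code} provides a bicausal perturbation within $\delta^2$ of $u\delta M$. Its norm is at most $u\delta$ for small $\delta$, so
\[
V(\delta)-V(0)\ge(\rho-\eta)u\delta-\rho\delta^2-\delta L(u)+o(\delta).
\]
Also $V(\delta)\ge V(0)$, which covers $u=0$. Divide by $\delta$, let $\delta\to0$ and $\eta\to0$, and take the supremum over $u$.
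\end{proof}

\section{Proofs of the sensitivity formulas}\label{sec-proofs}
We verify \eqref{eq-rem} over all perturbations. For its second part it suffices to take arbitrary sequences $\delta_n\downarrow0$ and $M^n$ with $\vol{M^n}=1$, and to show that $\cR(\delta_nM^n)/\delta_n\to0$. We drop the index $n$. Limits, tightness and boundedness below refer to this sequence. By \eqref{eq-bdg}, $\|M\|$ and $[M]_T^{1/2}$ are bounded in $L^p$.

If $r>2$, H\"older's inequality gives
\begin{equation}\label{eq-tight}
[M]_t-[M]_s\le C(t-s)^{1-2/r}\Bigl(\int_0^T\sum_i(\sigma^{M,i}_u)^r\md u\Bigr)^{2/r},
\end{equation}
so the brackets $[M]$ are tight in $C([0,T])$. We use the fact that continuous local martingales starting at zero are tight whenever their brackets are \citep[Theorem~VI.4.13]{JS}.

\subsection{Pathwise payoffs}
\begin{proof}[Proof of Theorem~\ref{thm-main}]
In case (iii), each $\la a_j,X\ra$ has a unique maximizer $\theta_j$ by Proposition~\ref{prop-max}. At such a path the maximum has Gateaux derivative $\eta\mapsto\la a_j,\eta_{\theta_j}\ra$. The chain rule gives
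\[
\la\Lambda,\eta\ra=\la D_x\Phi,\eta\ra+\sum_j\partial_j\Phi\,\la a_j,\eta_{\theta_j}\ra.
\]
Thus $\Lambda$ exists a.s.\ in all three cases. By \eqref{eq-lip}, $|\Lambda|\le C(1+\|X\|)^{p-1}\in L^q(\mu)$, so $[G^c]_T^{1/2}\in L^q(\mu)$ by \eqref{eq-dual}. Proposition~\ref{prop-ibp} gives $E[\la\Lambda,M\ra]=E[[G,M]_T]$. Therefore $\cR(\delta M)=\delta E[R]$, where
\[
R=\frac{f(X+\delta M)-f(X)}{\delta}-\la\Lambda,M\ra.
\]
For every $\delta>0$, condition \eqref{eq-lip} implies
\begin{equation}\label{eq-dom}
|R|\le C(1+\|X\|)^{p-1}\|M\|+C\delta^{p-1}\|M\|^p.
\end{equation}
This proves the first part of \eqref{eq-rem}.

We next show that $R\to0$ in probability. In case (i), let
\[
\omega(x,s)=\sup_{0<\|\eta\|\le s}\frac{|f(x+\eta)-f(x)-\la Df(x),\eta\ra|}{\|\eta\|}.
\]
Then $\omega(X,s)\downarrow0$ a.s.\ as $s\downarrow0$. For $b,\varepsilon>0$,
\[
\Prob(|R|>\varepsilon)\le\Prob(\|M\|>b)+\mu\bigl(b\,\omega(X,\delta b)>\varepsilon\bigr).
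\]
We let $\delta\to0$ and then $b\to\infty$.

In case (iii), the same argument applies to $\Phi$, since the maxima are Lipschitz. It shows that $R$ differs by a term tending to zero in probability from
\[
\sum_j\partial_j\Phi\,\Bigl(\frac{\la a_j,X+\delta M\ra^*-\la a_j,X\ra^*}{\delta}-\la a_j,M_{\theta_j}\ra\Bigr).
\]
This sum tends to zero in probability by Proposition~\ref{prop-max}.

In case (ii), the laws of $M$ are tight by \eqref{eq-tight}. The difference quotients of a locally Lipschitz function are equicontinuous in the direction. At a point of Gateaux differentiability they therefore converge uniformly on compact sets of directions. The argument of case (i) applies with the ball of radius $b$ replaced by a compact set.

Finally, \eqref{eq-dom} and H\"older's inequality give, for every $\varepsilon>0$,
\[
E[|R|]\le\varepsilon+CE\bigl[(1+\|X\|)^p\1_{\{|R|>\varepsilon\}}\bigr]^{1/q}+C\delta^{p-1}.
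\]
The variable $(1+\|X\|)^p$ is integrable and its law is fixed, so the middle term tends to zero. Hence $E[|R|]\to0$, and Lemma~\ref{lem-scheme} applies.
\end{proof}

\subsection{Payoffs involving stochastic integrals}
\begin{proof}[Proof of Theorem~\ref{thm-ito}]
The variables $\|H\|$, $\|K\|$ and $|\Lambda|$ have moments of all orders. By \eqref{eq-dual}, so do $[P^c]_T$ and $\|Q\|$. The Kunita--Watanabe inequality gives
\[
|\Theta|\le C\bigl([P^c]_T^{1/2}[X]_T^{1/2}+\|Q\|\,[X]_T\bigr).
\]
Thus $\widehat\Theta$ is well defined and $[G^c]_T$ has moments of all orders.

Put $Y=X+\delta M$ and $Z=(H,K)$, and let $Z^Y=(H^Y,K^Y)$ denote the same integrals computed from $Y$. We sum over repeated indices and omit the time argument of the coefficients.

\emph{Step 1: large perturbations.} We have $H^Y=\int h^i(Y)\md X^i+\delta\int h^i(Y)\md M^i$ and $\|K^Y\|\le C([X]_T+\delta^2[M]_T)$. The growth of $F$ and the BDG inequality show that, for every $\delta>0$,
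\[
|f(X)|+|f(Y)|\le\xi+\zeta,\qquad\|\xi\|_{L^s}\le C_s\ \text{ for all }s<\infty,\qquad E[\zeta]\le C\delta^p,
\]
for some $\xi,\zeta\ge0$. This proves the first part of \eqref{eq-rem}. The same two facts show that $f$ is integrable under each $\nu\in\scrM$. The event $\Omega_0=\{\delta^2[M]_T<1\}$ satisfies $\Prob(\Omega_0^c)\le C\delta^p$. Taking $s>q$, we get
\begin{equation}\label{eq-bad}
E\bigl[|f(Y)-f(X)|\1_{\Omega_0^c}\bigr]\le C\delta^{p(1-1/s)}+C\delta^p=o(\delta).
\end{equation}

\emph{Step 2: linearization.} The two components of $\Delta=(Z^Y-Z)/\delta$ are
\begin{align*}
\Delta^H&=\int h^i(Y)\md M^i+\int\frac{h^i(Y)-h^i(X)}{\delta}\md X^i,\\
\Delta^K&=2\int k^{ij}(Y)\md[M^i,X^j]+\int\frac{k^{ij}(Y)-k^{ij}(X)}{\delta}\md[X^i,X^j]+\delta\int k^{ij}(Y)\md[M^i,M^j].
\end{align*}
Define $\dot Z=(\dot H,\dot K)$ by
\begin{align*}
\dot H&=\int h^i(X)\md M^i+\int Dh^i(X)M\md X^i,\\
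\dot K&=2\int k^{ij}(X)\md[M^i,X^j]+\int Dk^{ij}(X)M\md[X^i,X^j].
\end{align*}
The integrands have predictable versions, being a.e.\ limits of predictable difference quotients.

Let $\omega_t(s)$ be the sum of the Fr\'echet moduli of the coefficients at $(t,X)$, defined as in the preceding proof. It is bounded, and it decreases to zero with $s$ for $\md t\otimes\mu$-a.e.\ $(t,X)$. Since $\mathrm d[X]\ll\mathrm dt$, it follows that $J:=\int_0^T\omega_t(\delta\|M\|)\md[X]_t\to0$ in probability. Moreover,
\begin{align*}
[\Delta^H-\dot H]_T&\le C\|M\|^2\bigl(\delta^2[M]_T+J\bigr),\\
\|\Delta^K-\dot K\|&\le C\bigl(\delta\|M\|[X]_T^{1/2}[M]_T^{1/2}+\|M\|J+\delta[M]_T\bigr).
\end{align*}
Hence $\|\Delta-\dot Z\|\to0$ in probability.

Fix $s\in(1,p)$. The quantities $[\Delta^H]_T^{1/2}$, $[\dot H]_T^{1/2}$, $\int_0^T|\mathrm d\dot K|$ and $\1_{\Omega_0}\|\Delta^K\|$ are all at most
\[
C\bigl(\|M\|+[M]_T^{1/2}\bigr)\bigl(1+[X]_T\bigr).
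\]
For the last of them we used $\delta[M]_T\le[M]_T^{1/2}$ on $\Omega_0$. This upper bound is bounded in $L^s$, so by the BDG inequality $\|\dot Z\|$ and $\1_{\Omega_0}\|\Delta\|$ are bounded in $L^s$. If $r>2$, the laws of $\dot Z$ are also tight. This follows from \eqref{eq-tight} and
\[
\mathrm d[\dot H]+|\mathrm d\dot K|\le C\bigl(\mathrm d[M]+(1+\|M\|^2)\md[X]\bigr).
\]

As $F$ is locally Lipschitz, $(F(Z^Y)-F(Z+\delta\dot Z))/\delta\to0$ in probability. The arguments for cases (i) and (ii) of the preceding proof, applied to $F$ in the direction $\dot Z$, now give
\[
R:=\frac{F(Z^Y)-F(Z)}{\delta}-\la\Lambda,\dot Z\ra\longrightarrow0\quad\text{in probability}.
\]
On $\Omega_0$, the martingale $\delta M$ may be stopped when its bracket reaches one. Thus $\1_{\Omega_0}\|Z^Y\|$ has bounded moments of all orders. By Assumption~\ref{asmp-ito}(ii) and H\"older's inequality, $\1_{\Omega_0}R$ and $\la\Lambda,\dot Z\ra$ are bounded in $L^{(1+s)/2}$, hence uniformly integrable. With \eqref{eq-bad} we conclude that $E[|R|]\to0$.

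\emph{Step 3: the linear term.} The $L^s$ bounds of Step~2 allow us to apply Proposition~\ref{prop-ibp} to $S=\dot Z$. Using \eqref{eq-theta}, we obtain
\begin{align*}
E[\la\Lambda,\dot Z\ra]&=E\Bigl[[P,\dot H]_T+\int_0^T\la Q,\mathrm d\dot K\ra\Bigr]\\
&=E\Bigl[\int_0^T\la h^i(X),\mathrm d[P,M^i]\ra+2\int_0^T\la Q,k^{ij}(X)\ra\md[M^i,X^j]+\la\Theta,M\ra\Bigr].
\end{align*}
A second application gives $E[\la\Theta,M\ra]=E[[\widehat\Theta,M]_T]$. By \eqref{eq-G}, the right-hand side above equals $E[[G,M]_T]$. So $\cR(\delta M)=\delta E[R]=o(\delta)$, and Lemma~\ref{lem-scheme} applies.
\end{proof}

\section{Auxiliary proofs}\label{sec-aux}

\begin{proof}[Proof of Proposition~\ref{prop-code}]
Adjoin an independent real Brownian motion $B$. Martingales on the original space remain martingales, so the product is again an extension. Let $a$ be a finite non-negative predictable density of $[X^1+M^1]$. Let $\iota:\R^d\to[0,1)$ be a Borel isomorphism and $e_1$ the first basis vector. For $\gamma>0$ put
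\[
b_t=\gamma\bigl(\lceil a_t/\gamma\rceil+\iota(X_t)\bigr)-a_t\in[0,2\gamma),\qquad M^\varepsilon=M+e_1\int_0^\cdot\sqrt{b_t}\md B_t.
\]
Then $\vol{M^\varepsilon-M}\le\sqrt{2\gamma}\,T^{1/r}$, which is at most $\varepsilon$ for small $\gamma$.

Let $Y=X+M^\varepsilon$. The filtration of $(X,Y)$ lies between $(\cF_t)$ and the filtration of the extension. It therefore inherits \eqref{eq-imm} by the tower property, and the law of $(X,Y)$ is causal. Since $[B,X^1+M^1]=0$,
\[
\mathrm d[Y^1]_t=\gamma\bigl(\lceil a_t/\gamma\rceil+\iota(X_t)\bigr)\md t.
\]
The process $\alpha_t=\limsup_nn([Y^1]_t-[Y^1]_{(t-1/n)^+})$ is a version of this density which is adapted to the augmented filtration of $Y$. By Fubini's theorem, for a.e.\ $t$ the fractional part of $\alpha_t/\gamma$ is a.s.\ equal to $\iota(X_t)$. For these $t$, the variable $X_t$ is measurable with respect to the past of $Y$. Left-continuity extends this to all $t$. Thus $(X,Y)$ and $Y$ generate the same filtration, and causality from $Y$ to $X$ is immediate.
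\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-max}]
Let $\tau\le T$ be a stopping time on any extension and let $b>0$. Suppose that $S_\tau\ge S^*-b$ and $S^*-S_T>b+\sqrt b$. Then, after $\tau$, the martingale $S-S_\tau$ reaches $-\sqrt b$ before $2b$. By optional stopping, this has probability at most $2\sqrt b$. Consequently
\begin{equation}\label{eq-avoid}
\Prob(S_\tau\ge S^*-b)\le\psi(b):=\mu(S^*-S_T\le b+\sqrt b)+2\sqrt b,
\end{equation}
and $\psi(b)\to0$ as $b\to0$. In particular $S_\tau<S^*$ a.s., and neither $0$ nor $T$ is a maximizer. For rational $s$, apply this to $\tau_s=\inf\{t\ge s:S_t\ge\max_{u\le s}S_u\}\wedge T$. A path with two maximizers has $S_{\tau_s}=S^*$ for any $s$ between them. Hence the maximizer is a.s.\ unique.

Write $U=\la a,M^n\ra$ and let $\theta_n$ be the first maximizer of $S+\delta_nU$. Then
\[
0\le\frac{(S+\delta_nU)^*-S^*}{\delta_n}-U_\theta\le U_{\theta_n}-U_\theta,\qquad S_{\theta_n}\ge S^*-2\delta_n\|U\|.
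\]
By the last inequality and the uniqueness of $\theta$, we have $\theta_n-\theta\to0$ in probability. So for each $b>0$, with probability tending to one, $S\ge S^*-b$ on the whole interval between $\theta$ and $\theta_n$.

Fix $\varepsilon>0$, and put $\tau_0=0$ and $\tau_{j+1}=\inf\{t\ge\tau_j:|U_t-U_{\tau_j}|\ge\varepsilon\}\wedge T$. Stopping $U$ when its bracket reaches $\lambda$ and using the orthogonality of increments, we get
\[
\Prob(\tau_J<T)\le\Prob([U]_T\ge\lambda)+\frac{\lambda}{J\varepsilon^2}\le C\lambda^{-p/2}+\frac{\lambda}{J\varepsilon^2}.
\]
If $\tau_J=T$ and $U_{\theta_n}-U_\theta>2\varepsilon$, then one of $\tau_1,\dots,\tau_J$ lies between $\theta$ and $\theta_n$. By \eqref{eq-avoid},
\[
\limsup_{n\to\infty}\Prob(U_{\theta_n}-U_\theta>2\varepsilon)\le C\lambda^{-p/2}+\frac{\lambda}{J\varepsilon^2}+J\psi(b).
\]
Let $b\to0$, then $J\to\infty$, and then $\lambda\to\infty$.
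\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-strong}]
By \eqref{eq-lip} and \eqref{eq-bdg}, the map $M\mapsto E[f(X+M)]$ is Lipschitz on $\vol{\cdot}$-bounded sets, with constants independent of the extension.

Let $M\ne0$ be a perturbation. Apply Proposition~\ref{prop-code} to $(1-\eta)M$ with $\varepsilon=\eta\vol{M}$. As $\eta\to0$, this gives bicausal perturbations converging to $M$, with norms at most $\vol{M}$. Since $L$ is non-decreasing, $V(\delta)\ge E[f(X+M)]-L_\delta(\vol{M})$. This also holds for $M=0$.

Conversely, suppose that $s=d_\bc(\mu,\nu)^{1/p}<\infty$. Take perturbations $M^n$ with $X+M^n\sim\nu$ and $\vol{M^n}\downarrow s$. Rescaling them to have norm $s$ changes $E[f(X+M^n)]=E_\nu[f]$ by a quantity tending to zero. This gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
The payoff is convex and $1$-Lipschitz, hence a.s.\ Gateaux differentiable by the theorem of \citet{Ph} quoted above. Let $\theta$ be the first maximizer of $X_t-t^{1/3}$. From $f(X+\eta)\ge f(X)+\eta_\theta$ for all $\eta$, we get $\la Df(X),\eta\ra=\eta_\theta$. The probability $\pi=\mu(\theta=0)$ is positive, since the Wiener measure charges the unit ball of the $\frac13$-H\"older norm.

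Fix $\alpha\in(0,1)$. By Propositions~\ref{prop-ibp} and~\ref{prop-norm}, there is an $(\cF_t)$-martingale $M$ with $\vol{M}\le1$ and $E[M_\theta]\ge\rho(G)-\alpha^2$. With the independent burst $\beta^\varepsilon=\varepsilon^{-1/2}B_{\cdot\wedge\varepsilon}$,
\[
\vol{M+\alpha\beta^\varepsilon}=\bigl\|([M]_T+\alpha^2)^{1/2}\bigr\|_{L^p}\le c_\alpha:=(1+\alpha^{p\wedge2})^{1/(p\wedge2)}=1+o(\alpha).
\]
Let $s=\delta/c_\alpha$ and $Y=X+s(M+\alpha\beta^\varepsilon)$. On $\{\theta>0\}$ we use $f(Y)\ge f(X)+sM_\theta+s\alpha\beta^\varepsilon_\theta$. On $\{\theta=0\}$ we have $f(X)=M_\theta=0$, and we use
\[
f(Y)\ge s\alpha(\beta^\varepsilon)^*-\max_{t\le\varepsilon}|X_t+sM_t-t^{1/3}|.
\]
By independence, $E[\beta^\varepsilon_\theta\1_{\{\theta>0\}}]=0$ and $E[(\beta^\varepsilon)^*\1_{\{\theta=0\}}]=\pi E[|\chi|]$, where $\chi$ is standard normal. Letting $\varepsilon\to0$ and applying Proposition~\ref{prop-strong}, we find for all $\delta>0$ that
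\[
\frac{V(\delta)-V(0)}{\delta}\ge\frac{\rho(G)-\alpha^2+\alpha\pi E[|\chi|]}{c_\alpha}.
\]
The right-hand side exceeds $\rho(G)$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-limit}]
Let $\phi_1,\dots,\phi_{2^n}$ be the piecewise linear hat functions at $t_1,\dots,t_{2^n}$, and let $\Lambda^n=Df(\sum_k\phi_kX_{t_k})$. Then $\partial_kf^n=\int\phi_k\md\Lambda^n$. For a random measure $\Xi$, put
\[
\cT_n\Xi=\sum_{k=1}^{2^n}E_\mu\Bigl[\int\phi_k\md\Xi\Bigm|\cF^n_k\Bigr],
\]
and let $\cT\Xi$ be the terminal value of its dual predictable projection. The $k$th increment of the martingale $E_\mu[\cT_n\Lambda^n\mid\cF^n_k]$ is $E_\mu[\mathbb D_kf^n\mid\cF^n_k]-E_\mu[\mathbb D_kf^n\mid\cF^n_{k-1}]$. Therefore $\rho_n^2$ is the total variance of $\cT_n\Lambda^n$. As $\cF_0$ is trivial, $E_\mu[[N]_T]$ is the total variance of $\cT\Lambda=A_T$. It suffices to prove that $\cT_n\Lambda^n\to\cT\Lambda$ in $L^2$.

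The inequality for dual projections quoted before \eqref{eq-dual} gives
\[
\|\cT_n\Xi\|_{L^2}+\|\cT\Xi\|_{L^2}\le C\bigl\||\Xi|\bigr\|_{L^2},
\]
uniformly in $n$. By continuity of $Df$ and dominated convergence, $|\Lambda^n-\Lambda|\to0$ in $L^2$. Continuity also makes the range of $Df$ separable in total variation, so $\Lambda$ is a limit of simple random measures in the same sense. We are thus left to prove $\cT_n\Xi\to\cT\Xi$ for $\Xi=\xi m$, where $\xi$ is a bounded random variable and $m$ a deterministic measure. In this case
\[
\cT_n\Xi=\int\sum_k\phi_k(t)E_\mu[\xi\mid\cF^n_k]\,m(\mathrm dt),\qquad\cT\Xi=\int E_\mu[\xi\mid\cF_{t-}]\,m(\mathrm dt).
\]

Fix $t>0$. For large $n$, the weights $\phi_k(t)$ sum to one and involve only the grid points adjacent to $t$. The corresponding $\sigma$-fields contain $\cF^n_{\lfloor2^nt/T\rfloor}$, which increases to $\cF_{t-}$ up to null sets. They are contained in $\cF_{(t+2^{-n}T)\wedge T}$, which decreases to $\cF_t=\cF_{t-}$. By martingale convergence, the conditional expectations of $\xi$ given these two bounding $\sigma$-fields have the same $L^2$ limit. Since the orthogonal projections are nested, so do those given any $\sigma$-fields in between. Dominated convergence in $t$ now gives $\cT_n\Xi\to\cT\Xi$ in $L^2$.

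Finally $G^c=N^c$, so $\rho(G)^2$ is the expected mass of the absolutely continuous part of $\mathrm d[N]$. This gives the inequality and its case of equality.
\end{proof}

\end{document}
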